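# Optimal Regret Across the Diagonal Dominance Threshold in Linear-Quadratic Games with Unknown Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen, He and Wang gave an $O(\sqrt{T\log T})$ Bayesian regret bound, independent of the number $N$ of players, for Thompson sampling in diagonally dominant ergodic linear-quadratic games with an unknown common drift. We find the best bounds that hold uniformly over games. We assume bounded coefficients and equilibria, and priors with densities bounded above and below on a compact convex set of mutually stabilizing drifts with a singular matrix in its interior. Let $\kappa$ bound the coupling strength, so that diagonal dominance is $\kappa<1$. For $N\ge4$, the optimal regret in the worst game for horizon $T$ has order $\log T$, $\sqrt T$ and $\min\{N\sqrt T,T\}$ for $\kappa<1$, $\kappa=1$ and $\kappa>1$. Thompson sampling is optimal up to a constant in every individual game. When each player is instead compared with an informed best response to opponents who are themselves learning, Thompson sampling has the same three rates, but the optimal rates are $\log T$, $T^{1/6}$ and $\min\{NT^{1/4},\sqrt T\}$. We attain the last two by regularizing the equilibrium.

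## 1. Introduction

We study a game in which each of $N$ players steers a linear diffusion and pays a quadratic cost that depends on everyone's position. The drift matrix $A$ is common and unknown, and each player sees only their own trajectory. Cohen, He and Wang (2026), henceforth CHW, introduced this learning problem on the basis of the full-information theory of Bardi and Priuli (2014). Assuming diagonally dominant costs, they give a regret bound of order $\sqrt{T\log T}$ for Thompson sampling (TS), and a Nash property for the long-run average cost. Their regret bound involves neither $N$ nor the margin of dominance. We determine how far a bound with this uniformity can be improved, and what happens without dominance.

For one controller, the orders of regret are well understood. With an unknown input matrix, $\sqrt T$ is unavoidable in general (Simchowitz and Foster, 2020; Ziemann and Sandberg, 2025). With a known input matrix, as here, logarithmic rates are possible (Cassel et al., 2020; Jedra and Proutiere, 2022). Liu (2026) classifies the minimax rates on a fixed family of models. For linear-quadratic games, Plank and Zhang (2026) and Chu et al. (2026) prove convergence results for decentralized learning, and Ferguson et al. (2026) study misspecification in static network games. We know of no earlier regret lower bound for the game of CHW.

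The single-controller results suggest that $\sqrt T$ can be replaced by $\log T$. This is true for each fixed game, but false uniformly over games. A player has to locate the equilibrium, and the equilibrium can move abruptly with $A$ even when every player's own control problem is well conditioned. The governing quantity is the ratio $\kappa$ of a player's interaction weights to their own weight.

We consider two criteria. The *Bayesian regret* of CHW places the opponents at their full-information equilibrium. The *Nash regret* lets them learn, and measures what a player who knew $A$ could gain by deviating. Under the assumptions in the abstract, the worst-case orders for $N\ge4$ are as follows. The worst game may depend on $T$.

| | $\kappa<1$ | $\kappa=1$ | $\kappa>1$ |
|---|---|---|---|
| Bayesian regret, best strategy and TS | $\log T$ | $T^{1/2}$ | $\min\{NT^{1/2},T\}$ |
| Nash regret, TS | $\log T$ | $T^{1/2}$ | $\min\{NT^{1/2},T\}$ |
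| Nash regret, best profile | $\log T$ | $T^{1/6}$ | $\min\{NT^{1/4},T^{1/2}\}$ |

The lower bounds in the middle column come from diagonally dominant games with two identical players. So, as a uniform statement, the bound of CHW can be improved by exactly the factor $\sqrt{\log T}$. Without dominance, no sublinear bound on the Bayesian regret is independent of $N$. For the Nash regret, an $N$-independent $O(\sqrt T)$ bound does hold without dominance and is optimal, but TS does not attain it.

Several tools are borrowed. Moduli of continuity govern the estimation of functionals in Donoho and Liu (1991). The two-point argument for Theorem 3.1, which charges extra information to the regret, is close to that of Liu (2026, Section 6). The use of slowly growing episodes comes from Ouyang et al. (2020). We also use a Hellinger form of the Cramér–Rao inequality, as in Ibragimov and Has'minskii (1981), and the classical devices of Tikhonov regularization and Richardson extrapolation.

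Section 2 describes the game with known drift. Section 3 defines the algorithms and states the results. Section 4 constructs the extremal games, and Section 5 concludes. The proofs are in the appendix.

## 2. The $N$-player game with known drift

We write $|\cdot|$ for the Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm. Fix $L\ge1$ and a compact convex set $\Theta\subset\mathbb R^{d\times d}$ with nonempty interior. Unless stated otherwise, the constants $c,C,T_0$ and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $(d,\Theta,L)$.

Player $i\in[N]$ has a deterministic initial state, and dynamics and running cost
$$dX^i_t=(AX^i_t-\alpha^i_t)\,dt+\sigma^i dW^i_t,\qquad F^i(\boldsymbol x,\alpha)=(\boldsymbol x-\bar{\boldsymbol x}_i)^\top\mathcal Q^i(\boldsymbol x-\bar{\boldsymbol x}_i)+\tfrac12\alpha^\top R^i\alpha. \tag{2.1}$$
The $W^i$ are independent $d$-dimensional Brownian motions, and $\mathcal Q^i,R^i$ are symmetric. Let $Q_{ij}$ be the $(i,j)$ block of $\mathcal Q^i$, and set
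$$b^i=\sum_jQ_{ij}\bar x_i^j,\qquad D_i(A)=Q_{ii}+\tfrac12A^\top R^iA.$$
Let $\mathcal M(A)$ have diagonal blocks $D_i(A)$ and off-diagonal blocks $Q_{ij}$. This is $-\mathcal B$ in CHW. The vector of *equilibrium means* is
$$\eta(A)=\mathcal M(A)^{-1}b.$$
Let $\Lambda^i(A)$ be the positive definite solution of
$$\Lambda A+A^\top\Lambda-\Lambda(R^i)^{-1}\Lambda+2Q_{ii}=0, \tag{2.2}$$
and put $K^i=(R^i)^{-1}\Lambda^i$.

**Assumption 2.1.** For all $i\in[N]$ and $A,B\in\Theta$:

- (A1) The eigenvalues of $Q_{ii}$, $R^i$ and $\sigma^i(\sigma^i)^\top$ lie in $[1/L,L]$, and $|X_0^i|\le L$.
- (A2) $\mathcal M(A)$ is invertible and $|\eta^i(A)|\le L$.
- (A3) $x^\top(A-K^i(B))x\le-|x|^2/L$ for all $x$.
- (A4) $\sum_{j\ne i}\|Q_{ij}\|\le\kappa\,\lambda_{\min}(Q_{ii})$.

For $0\le\kappa\le L$, let $\mathcal C(N,\kappa)$ be the class of these games. The dominance condition of CHW is (A4) with some $\kappa<1$, and (A3) is their stability condition.

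The solution of (2.2) is smooth in $A$ and in $Q_{ii},R^i\succ0$. By compactness, $K^i$ and its first two derivatives are $O(1)$ on $\Theta$. Define
$$\bar a^i(x;B,\xi)=K^i(B)(x-\xi)+B\xi,\qquad \bar a^i(x;A)=\bar a^i(x;A,\eta^i(A)).$$
The feedbacks $\bar a^i(\cdot;A)$ form a Nash equilibrium for the long-run average cost; this also follows from Lemma A.2(a) below. The equilibrium state $Y^i$ is an Ornstein–Uhlenbeck process whose stationary law $m^i(A)$ has mean $\eta^i(A)$. We write $\alpha^{i,*}_t=\bar a^i(Y^i_t;A)$, and $\lambda^i(A)$ for the stationary cost.

**Remark 2.1.** CHW use an explicit gain, which equals $K^i$ under the Sylvester condition of Bardi and Priuli (2014, equation (20)). We use (2.2) because it applies to every $A$. We also read the dominance and stability conditions of CHW in the operator norm, since in the Frobenius norm the latter fails at time zero when $d\ge2$. For $d=1$ neither convention changes anything.

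## 3. Learning in the $N$-player game

Each player has a private random seed $U^i$. The drift, the seeds and the Brownian motions are independent. We write $\mathbb E_A$ for expectation given the drift, and $\mathbb E^i$ for expectation under player $i$'s prior.

**Assumption 3.1.** Each prior is supported on $\Theta$ and has a density with values in $[1/L,L]$ there.

This covers Gaussian priors truncated to $\Theta$. A *strategy* of player $i$ is a nonanticipative measurable functional of $(X^i,U^i)$ for which, at every $A\in\Theta$, (2.1) has a unique strong solution with $\mathbb E_A\int_0^T|\alpha_t|^2dt<\infty$. It may depend on $T$ and on all data of the game except $A$.

Let $f^i(x,\alpha;A)$ be the average of $F^i$ when the other players have independent laws $m^j(A)$. The *Bayesian regret* and the *distance to equilibrium play* are
$$\mathcal R^i(\alpha,T)=\mathbb E^i\Big[\int_0^Tf^i(X^i_t,\alpha_t;A)\,dt-T\lambda^i(A)\Big],$$
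$$J^i(\alpha,T)=\mathbb E^i\int_0^T\big(|X^i_t-Y^i_t|^2+|\alpha_t-\alpha_t^{i,*}|^2\big)dt,$$
where $X^i$ and $Y^i$ have the same initial state and noise.

The *Nash regret* of a profile $\boldsymbol\alpha$ is $G^i(\boldsymbol\alpha,T)=\mathbb E^i[G^i_A]$, where
$$G^i_A=\mathbb E_A\int_0^TF^i(\boldsymbol X_t,\alpha^i_t)\,dt-\inf_\beta\mathbb E_A\int_0^TF^i(\boldsymbol X^{\beta}_t,\beta_t)\,dt\ \ge0 .$$
Here $\beta$ ranges over square-integrable controls that are adapted to $(W^i,U^i)$ and may depend on $A$. The state $\boldsymbol X^\beta$ results when player $i$ alone switches to $\beta$. If $\max_iG^i\le\varepsilon T$, then the profile is an $\varepsilon$-Nash equilibrium for the average cost on $[0,T]$.

### 3.1 Algorithms

**Thompson sampling.** At stopping times $0=t_0<t_1<\cdots$ of their own observations, player $i$ draws $\hat A_k$ from the posterior and uses $\bar a^i(\cdot;\hat A_k)$ until $t_{k+1}$. We allow any rule whose episode lengths $T_k=t_{k+1}-t_k$ satisfy
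$$1\le T_0\le2,\qquad 1\le T_k\le T_{k-1}+1. \tag{3.1}$$
This includes the rule of CHW. We denote the strategy by $\hat\alpha^i$ and the profile by $\hat{\boldsymbol\alpha}$.

**Regularized certainty equivalence (RCE).** Let $V_t=\int_0^tX^i_s(X^i_s)^\top ds$. Let $\tilde A_t$ be the projection onto $\Theta$ of the least-squares estimate
$$\Big(\int_0^t(dX^i_s+\alpha^i_s\,ds)(X^i_s)^\top\Big)V_t^{-1},$$
or a fixed point of $\Theta$ if $V_t$ is singular. For a function $g$ on $\Theta$, let $\langle g\rangle_t$ be its mean over $\{B\in\Theta:|B-\tilde A_t|\le t^{-1/2}\}$.

The algorithm takes maps $\xi_k:\Theta\to\mathbb R^{Nd}$, $k\ge0$, with $|\xi_k^i|\le6L$. Player $i$ proceeds as follows.

- On $[0,1)$, use $\bar a^i(\cdot;B,0)$ for a fixed $B\in\Theta$.
- On $[2^k,2^{k+1})$, use $\bar a^i(\cdot;\tilde A_{2^k},\langle\xi^i_k\rangle_{2^k})$.

For $\kappa\le1$ we take
$$\xi_k=2\eta_\mu-\eta_{2\mu},\qquad \eta_\mu=(\mathcal M+\mu I)^{-1}b,\qquad \mu=2^{-k/3}. \tag{3.2}$$
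For $\kappa>1$, fix a smooth radial function $\varphi$ that is positive on the open unit ball and zero elsewhere, and take
$$\xi_k(A)=\frac{\int_\Theta\varphi((A-B)/h)\,\eta(B)\,dB}{\int_\Theta\varphi((A-B)/h)\,dB},\qquad h=2^{-k/4}. \tag{3.3}$$

### 3.2 Main results

For a bounded function $g$ on $\Theta$, define its squared $L^2$ modulus of continuity by
$$\omega(g,\epsilon)=\sup_{|E|\le\epsilon}\int_{\Theta\cap(\Theta-E)}|g(A+E)-g(A)|^2\,dA .$$
The first result identifies the optimal regret of each game, with constants that do not depend on the game.

**Theorem 3.1.** *Under Assumptions 2.1 and 3.1, for every player $i$ and every $T\ge T_0$,*
$$\inf_\alpha\mathcal R^i(\alpha,T)\asymp\mathcal R^i(\hat\alpha^i,T)\asymp\log T+\int_1^T\omega(\eta^i,t^{-1/2})\,dt .$$
*The same holds with $J^i$ in place of $\mathcal R^i$.*

The next assumption is used only for the worst-case lower bounds. Those bounds hold for every choice of priors satisfying Assumption 3.1.

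**Assumption 3.2.** The interior of $\Theta$ contains a singular matrix, and $L\ge3(1+2\max_{A\in\Theta}\|A\|)^2$.

**Theorem 3.2.** *Under Assumptions 3.1 and 3.2, uniformly in $N\ge4$, $\kappa\in[0,L]$ and $T\ge T_0$,*
$$\sup_{\mathcal C(N,\kappa)}\max_i\inf_\alpha\mathcal R^i(\alpha,T)\asymp\Phi:=\begin{cases}\dfrac{\log\big(1+\sqrt{(1-\kappa)T}\big)}{\sqrt{1-\kappa}},&\kappa<1,\\[3mm] \sqrt T\,\min\big\{N,\ 1+\sqrt{(\kappa-1)T}\big\},&\kappa\ge1.\end{cases}$$
*The same holds for TS in place of the infimum, and for $J^i$ in place of $\mathcal R^i$.*

The transition thus occurs in the window $|\kappa-1|\lesssim1/T$. The statement for $J^i$ improves the state and control error bounds $\sqrt{T\log T}$ and $T^{3/4}\sqrt{\log T}$ of CHW (Propositions 3.5 and 3.6). Over diagonally dominant games, the sum of the two errors has worst-case order exactly $\sqrt T$.

**Remark 3.1.** The regret decomposition in CHW (Proposition 3.2) uses the HJB equation of the sampled drift, which involves the laws $m^j(\hat A_k)$. The regret is charged against $m^j(A)$. The difference is not estimated there, and Theorem 3.2 shows that it cannot be controlled uniformly in $N$ without dominance. We therefore prove all upper bounds directly.

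The upper bound in Theorem 3.2 rests on the following regularity estimate for the equilibrium.

**Proposition 3.1.** *Under (A1), (A2) and (A4), for all $i$ and $0<\epsilon\le1$,*
$$\omega(\eta^i,\epsilon)\lesssim\begin{cases}\epsilon^2/(\epsilon+\sqrt{1-\kappa}),&\kappa\le1,\\ \min\{N\epsilon,\ \epsilon+\sqrt{\kappa-1}\},&\kappa>1.\end{cases}$$

Our last theorem concerns the game in which everyone learns.

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold, fix $\kappa\in[0,L]$, and let constants depend also on $\kappa$. Uniformly in $N\ge4$ and $T\ge T_0$,*
$$\sup_{\mathcal C(N,\kappa)}\inf_{\boldsymbol\alpha}\max_iG^i(\boldsymbol\alpha,T)\asymp\begin{cases}\log T,&\kappa<1,\\ T^{1/6},&\kappa=1,\\ \min\{NT^{1/4},T^{1/2}\},&\kappa>1.\end{cases}$$
*These rates are attained by TS, by RCE with (3.2), and by RCE with (3.3), respectively. For the TS profile,*
$$\sup_{\mathcal C(N,\kappa)}\max_iG^i(\hat{\boldsymbol\alpha},T)\asymp\Phi .$$

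Two estimates drive the proof. The first says that, when the equilibrium is irregular, a profile must either stay far from it or be exploitable.

**Proposition 3.2.** *Under Assumptions 2.1 and 3.1, every profile satisfies, for all $i$, $T\ge1$ and $0<\epsilon\le1$,*
$$\omega(\eta^i,\epsilon)\lesssim\epsilon^2(1+G^i)+\frac{1+J^i}{T}.$$

The second says that the players may aim at any regular approximate solution of $\mathcal M\xi=b$, even one far from $\eta$.

**Proposition 3.3.** *Under Assumptions 2.1 and 3.1, the RCE profile with arbitrary admissible maps $\xi_k$ satisfies, for $T\ge2$,*
$$G^i\lesssim\log T+\sum_{2^k\le T}2^k\Big(\max_j\omega(\xi^j_k,2^{-k/2})+\int_\Theta\big|(\mathcal M(A)\xi_k(A)-b)^i\big|^2dA\Big).$$

## 4. Examples

Let Assumption 3.2 hold. Matrices of rank $d-1$ are dense among the singular ones, so we can fix one, $A_0$, in the interior of $\Theta$. Let $e$ be a unit vector in its kernel, and put $r=(1+2\max_\Theta\|A\|)^{-2}$. Both examples have $\sigma^i=I$, $X^i_0=0$ and
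$$F^i(\boldsymbol x,\alpha)=\Big|x^i-\sum_{j\ne i}\Gamma_{ij}x^j-\beta_ie\Big|^2+r|\alpha|^2, \tag{4.1}$$
where $\beta$ is a real vector and $\Gamma$ is a real matrix with zero diagonal. Their parameters are an integer $n\ge1$ and numbers $a,w>0$ with $nw\le a$. We put $\delta=raw$.

### 4.1 Two nearly conformist players ($n=1$)

Take $a=w$, $\Gamma_{12}=\Gamma_{21}=1-\delta$ and $\beta_1=\beta_2=\delta$. The game is diagonally dominant, with $\kappa=1-rw^2$, and
$$\eta^1(A)=\eta^2(A)=\delta(rA^\top A+\delta I)^{-1}e .$$
For $d=1$ this is a bump of height one and width $w$ at $A=0$. The limit $\delta=0$ is a consensus game of Bardi and Priuli (2014), who observed that it has infinitely many equilibria when $A$ is singular.

### 4.2 A chain with many resonances ($n\ge2$)

There are $4(n-1)$ players, indexed by the real coordinates of $(\zeta,\zeta')\in\mathbb C^{n-1}\times\mathbb C^{n-1}$. Put $\tau=ra^2$, and let $(P\zeta)_j=(\zeta_{j-1}+\zeta_{j+1})/2$ with $\zeta_0=\zeta_n=0$. Define
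$$\Gamma(\zeta,\zeta')=(1+2\tau)(\zeta',\zeta)+\tau(P\zeta,P\zeta')+\mathrm i\delta\,(\zeta,\zeta'),\qquad \beta=\tfrac{n\delta}2(\mathbf e_{n-1},\mathbf e_{n-1}).$$
Each player follows a twin and at most two neighbors, and pursues or evades one partner. Condition (A4) holds with $\kappa=1+4ra^2$. The equilibrium has $n-1$ resonances of width $w$, and the pursuit–evasion term keeps them bounded.

A bar denotes an average over the players of the example.

**Proposition 4.1.** *Under Assumptions 3.1 and 3.2 there is $a_*\in(0,1/2]$, depending only on $\Theta$, such that both examples have the following properties when $a\le a_*$.*

1. *Conditions (A1)–(A3) hold.*
2. *$\overline{\omega(\eta^i,\epsilon)}\gtrsim n\epsilon^2/w$ for $0<\epsilon\le w$.*
3. *For $T\ge1$, every profile satisfies $\bar J\lesssim(aw)^{-2}(1+\bar G)$.*

An example extends to any larger $N$ by adding players with zero rows and columns in $\Gamma$ and with $\beta_i=0$. They have no effect on the original players.

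## 5. Conclusion and outlook

Thompson sampling tracks the full-information equilibrium as well as any strategy, up to a constant. At and beyond the dominance threshold this task is polynomially hard in the worst case, and tracking is then a suboptimal way to obtain an approximate equilibrium.

We have not determined the dependence on $d$. Our lower bounds on the Nash regret also use the deviator's knowledge of $A$. We leave open the worst-case gain against TS of a deviator who must learn $A$ too.

## A. Appendix

We drop the index $i$ when only one player is involved. By Assumption 3.1, the prior mean of a nonnegative function of $A$ is comparable to its integral over $\Theta$, for every player's prior.

Convexity of $\Theta$ gives two further facts. First, $\omega(g,k\epsilon)\le k^2\omega(g,\epsilon)$ for integers $k\ge1$. Second, a ball of radius $\epsilon\le1$ centered in $\Theta$ meets $\Theta$ in a set of volume $\asymp\epsilon^{d^2}$.

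### A.1 Auxiliary results

Fix $A$ and $T\ge1$, and write $Q=Q_{ii}$, $D=D_i(A)$ and $K=K^i(A)$. A *target* is a deterministic right-continuous path $\xi_t$, bounded by $6L$, that is constant apart from at most $\nu$ jumps at integer times. Let $Y$ be the state under the control $\alpha^*_t=\bar a(Y_t;A,\xi_t)$. Unless we say otherwise, the target is the constant $\eta^i(A)$, so that $Y$ is the equilibrium state.

For a square-integrable adapted control $\alpha$ with state $X$, the difference $Z=X-Y$ satisfies $Z_0=0$ and $AZ-\dot Z=\alpha-\alpha^*$. Define
$$(z,z')_A=\int_0^T\Big(z^\top Qz'+\tfrac12(Az-\dot z)^\top R(Az'-\dot z')\Big)dt,\qquad [z]^2=(z,z)_A .$$
The norm $[\cdot]$ is equivalent to the $H^1(0,T)$ norm, uniformly in $T$. For deterministic $\ell\in L^2(0,T)$, put
$$J_A=\mathbb E_A\int_0^T(|Z|^2+|\alpha-\alpha^*|^2)\,dt,\qquad C_\ell(\alpha)=\mathbb E_A\int_0^T\big(X^\top QX-2\ell^\top X+\tfrac12\alpha^\top R\alpha\big)dt .$$

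**Lemma A.1.** *For every target,*
$$J_A\asymp\mathbb E_A[Z]^2\asymp\mathbb E_A\int_0^T|\alpha_t-\bar a(X_t;A,\xi_t)|^2dt, \tag{A.1}$$
$$C_\ell(\alpha)-C_\ell(\alpha^*)=\mathbb E_A\Big([Z]^2+2\int_0^T(D\xi-\ell)^\top Z\,dt+\Pi(Z)\Big). \tag{A.2}$$
*Here $\Pi$ is a random linear functional that does not depend on $\alpha$, with $|\Pi(z)|\le\Pi_0[z]$ and $\mathbb E_A\Pi_0^2\lesssim1+\nu$.*

*Proof.* Put $u=\alpha-\bar a(X;A,\xi)=\alpha-\alpha^*-KZ$. Then $\dot Z=(A-K)Z-u$, so (A3) gives $\int|Z|^2\lesssim\int|u|^2$. This proves (A.1).

Put $p=R\alpha^*=\Lambda(Y-\xi)+RA\xi$. Expanding the squares,
$$C_\ell(\alpha)-C_\ell(\alpha^*)=\mathbb E_A\Big([Z]^2+\int_0^T\big(2(QY-\ell)^\top Z+p^\top(AZ-\dot Z)\big)dt\Big).$$
Between jumps, (2.2) gives $dp=(-A^\top p-2QY+2D\xi)\,dt+\Lambda\sigma\,dW$. Integrating $p^\top\dot Z$ by parts yields (A.2), with
$$\Pi(z)=\sum_{0<t\le T}(p_t-p_{t-})^\top z_t-p_T^\top z_T .$$
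The jumps of $p$ are bounded, and $\mathbb E_A|p_T|^2\lesssim1$. The Sobolev inequality on unit intervals gives $|z_T|^2+\sum_{t\in\mathbb N,\,t\le T}|z_t|^2\lesssim[z]^2$. The bound on $\Pi$ follows. ∎

The regret given $A$ equals $C_{D\eta}(\alpha)-C_{D\eta}(\alpha^*)+O(1)$, because the first two moments of $Y$ converge exponentially fast. Hence (A.2) gives
$$cJ^i-C\le\mathcal R^i\le CJ^i+C. \tag{A.3}$$

Let $\mathbb P_A^t$ be the law of a player's seed and path up to time $t\le T$, under a fixed strategy. By Girsanov's theorem,
$$\mathrm{KL}(\mathbb P^t_A\,\|\,\mathbb P^t_B)=\tfrac12\mathbb E_A\int_0^t|\sigma^{-1}(A-B)X_s|^2ds\lesssim|A-B|^2(t+J_A). \tag{A.4}$$

**Lemma A.2.** *Fix a profile and a drift $A$.*

*(a) For any targets $\xi=(\xi^j)_j$, with $J_A^j$ measured relative to them,*
$$G^i_A\lesssim1+\nu+J^i_A+\sum_{j\ne i}\|Q_{ij}\|J^j_A+\int_0^T|(\mathcal M(A)\xi_t-b)^i|^2dt .$$

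*(b) For the constant targets $\eta^j(A)$, put $z^j=\mathbb E_AZ^j$. Then $\mathbb E_A[Z^i-z^i]^2\lesssim1+G^i_A$. Moreover, every deterministic $y\in H^1(0,T)$ with $y_0=0$ satisfies*
$$\Big|(z^i,y)_A+\sum_{j\ne i}\int_0^Ty^\top Q_{ij}z^j\,dt\Big|\lesssim(1+G^i_A)^{1/2}[y]. \tag{A.5}$$

*Proof.* Given $A$, the players' states are independent. Up to a term that does not depend on their control, player $i$'s cost is therefore $C_\ell$ with $\ell=b^i-\sum_{j\ne i}Q_{ij}\mathbb E_AX^j$. We have
$$D_i\xi^i-\ell=(\mathcal M\xi-b)^i+\sum_{j\ne i}Q_{ij}\big(\mathbb E_AZ^j+\mathbb E_AY^j-\xi^j\big). \tag{A.6}$$
The function $\mathbb E_AY^j-\xi^j$ is bounded and decays exponentially between jumps. Its squared $L^2$ norm is thus $O(1+\nu)$.

(a) Put $S=1+\nu+\int_0^T|D_i\xi^i-\ell|^2dt$. By (A.2), $C_\ell(\alpha^i)-C_\ell(\alpha^*)\lesssim J^i_A+S$, while $C_\ell(\beta)-C_\ell(\alpha^*)\ge-CS$ for every $\beta$. Now use (A.6), the Cauchy–Schwarz inequality and $\sum_{j\ne i}\|Q_{ij}\|\le L^2$.

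(b) Consider the deviation whose state is $Y^i+z^i$. By (A.2),
$$G^i_A\ge\mathbb E_A\big([Z^i-z^i]^2+\Pi(Z^i-z^i)\big)\ge\tfrac12\mathbb E_A[Z^i-z^i]^2-C .$$
Next, the deviation whose state is $X^i+\theta y$ changes the cost by $\theta^2[y]^2+\theta S'$, where
$$S'=2(z^i,y)_A+2\int_0^T(D_i\eta^i-\ell)^\top y\,dt+\mathbb E_A\Pi(y).$$
This change is at least $-G^i_A$ for every real $\theta$, so $|S'|\le2(G^i_A)^{1/2}[y]$. With (A.6), this gives (A.5). ∎

**Lemma A.3.** *Suppose a player uses feedbacks $\bar a(\cdot;B_t,\xi_t)$, where $B_t\in\Theta$ and $|\xi_t|\le6L$ are adapted and piecewise constant. For all $p\ge2$ and $A\in\Theta$,*
$$\sup_{t\ge0}\mathbb E_A|X_t|^p\le C_p,\qquad \mathbb E_A|\tilde A_t-A|^p\le C_pt^{-p/2}\quad(t\ge1).$$
*Moreover, for every bounded $g$ and $t\ge1$,*
$$\int_\Theta\mathbb E_A|\langle g\rangle_t-g(A)|^2dA\lesssim\omega(g,t^{-1/2}).$$

*Proof.* By (A3), the drift $\gamma=AX-\alpha$ satisfies $X^\top\gamma\le-|X|^2/L+C|X|$. Itô's formula gives the first bound.

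Put $M_t=\int_0^t\sigma\,dW_sX_s^\top$. Before projection, the estimation error is $M_tV_t^{-1}$. For a unit vector $v$, Itô's formula for $(v^\top X_t)^2$ gives
$$t/L\le|X_t|^2+2|M_t|+2(v^\top V_tv)^{1/2}\Big(\int_0^t|\gamma_s|^2ds\Big)^{1/2}.$$
So either $|X_t|^2+2|M_t|\ge t/(2L)$, or $\|V_t^{-1}\|\lesssim t^{-2}\int_0^t|\gamma_s|^2ds$. Since $\Theta$ is bounded, in both cases
$$|\tilde A_t-A|\lesssim\frac{|X_t|^2+|M_t|}t+\frac{|M_t|}{t^2}\int_0^t|\gamma_s|^2ds .$$
The Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities give the second bound.

Let $\epsilon=t^{-1/2}$. By Jensen's inequality, the left side of the last claim is at most a constant times
$$\epsilon^{-d^2}\iint_{\Theta^2}|g(B)-g(A)|^2\,\mathbb P_A(|\tilde A_t-B|\le\epsilon)\,dA\,dB\lesssim\epsilon^{-d^2}\int_{\mathbb R^{d\times d}}\frac{\omega(g,|E|)}{(1+|E|/\epsilon)^{d^2+3}}\,dE ,$$
where we used Markov's inequality with $p=d^2+3$. Finally, $\omega(g,|E|)\le(1+|E|/\epsilon)^2\omega(g,\epsilon)$. ∎

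### A.2 Proof of Theorem 3.1

By (A.3), it suffices to prove the statement for $J$.

**Step 1: Upper bound for TS.** Put $g_t(B)=|\eta(B)-\eta(A)|^2+(1+t)|B-A|^4$. During episode $k$, Young's inequality gives
$$|\hat\alpha_t-\bar a(X_t;A)|^2\lesssim|\eta(\hat A_k)-\eta(A)|^2+|\hat A_k-A|^2(1+|X_t|^2)\lesssim g_t(\hat A_k)+\frac{1+|X_t|^4}{1+t}.$$
For $k\ge1$, (3.1) implies $T_k\le2T_{k-1}$ and $1+t_{k+1}\le6(1+t_{k-1})$. Hence
$$\int_{t_k}^{t_{k+1}}g_t(\hat A_k)\,dt\le12\int_{t_{k-1}}^{t_k}g_t(\hat A_k)\,dt .$$
Let $A_t^+$ be the first sample drawn after time $t$. Summing over episodes and using (A.1) and Lemma A.3,
$$J(\hat\alpha,T)\lesssim\log T+\int_1^T\mathbb E^i g_t(A^+_t)\,dt .$$

The event $\{t_{k-1}\le t<t_k\}$ is known just before $\hat A_k$ is drawn. On this event, so are the observations up to time $t$. Given the information available just before the draw, $\hat A_k$ and $A$ have the same law. Thus $(A_t^+,\tilde A_t)$ and $(A,\tilde A_t)$ have the same law. By the triangle inequality and Lemma A.3,
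$$\mathbb E^ig_t(A_t^+)\le4\,\mathbb E^i|\eta(A)-\langle\eta\rangle_t|^2+16(1+t)\,\mathbb E^i|A-\tilde A_t|^4\lesssim\omega(\eta,t^{-1/2})+1/t .$$
This proves the upper bound.

**Step 2: A two-point inequality.** Fix any strategy. Let $\phi(A)=\big(K(A),(K(A)-A)\eta(A)\big)$ collect the coefficients of $\bar a(\cdot;A)$. For $1\le t\le T/2$, put
$$I_A(t)=\mathbb E_A\int_t^{2t}|\alpha_s-\bar a(X_s;A)|^2ds .$$
We claim that there is $c_0>0$ such that $|A-B|\le c_0t^{-1/2}$ implies
$$t|\phi(A)-\phi(B)|^2\lesssim I_A(t)+I_B(t)+t\,\mathbf 1\{J_A>c_0t\}. \tag{A.7}$$

Since $\phi$ is bounded, we may assume $J_A\le c_0t$. Put $\Delta(x)=\bar a(x;A)-\bar a(x;B)$ and $S=t|\phi(A)-\phi(B)|^2$, and assume $S>0$.

For $s\ge1$, the Gaussian vector $Y_s$ has bounded mean, and covariance between $cI$ and $CI$. So $\int_t^{2t}|\Delta(Y_s)|^2ds$ has mean $\gtrsim S$ and second moment $\lesssim S^2$. By the Paley–Zygmund inequality, it exceeds $4c_1S$ with probability at least $3c_1$, for a constant $c_1>0$.

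Also $\mathbb E_A\int_t^{2t}|\Delta(X_s)-\Delta(Y_s)|^2ds\le c_0S$. If $c_0\le c_1^2$, Markov's inequality shows that
$$\mathcal E=\Big\{\int_t^{2t}|\Delta(X_s)|^2ds\ge c_1S\Big\}$$
has $\mathbb P^{2t}_A$-probability at least $2c_1$.

By (A.4) and Pinsker's inequality, the total variation distance between $\mathbb P_A^{2t}$ and $\mathbb P_B^{2t}$ is at most $c_1$ when $c_0$ is small. Hence $(\mathbb P_A^{2t}\wedge\mathbb P_B^{2t})(\mathcal E)\ge c_1$. On $\mathcal E$, the two time integrals defining $I_A(t)$ and $I_B(t)$ sum to at least $c_1S/2$. This proves (A.7).

**Step 3: Summing over scales.** Put $B=A+E$ in (A.7), integrate over $A$, and take the supremum over $E$. Then sum over $t=1,2,4,\ldots\le T/2$. By (A.1), $\sum_tI_A(t)\lesssim J_A$. Also $\sum_tt\,\mathbf 1\{J_A>c_0t\}\lesssim J_A$. Since $\omega$ is monotone and doubling,
$$\int_1^T\omega(\phi,t^{-1/2})\,dt\lesssim J(\alpha,T).$$

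It remains to show that $\omega(\phi,\epsilon)\gtrsim\epsilon^2+\omega(\eta,\epsilon)$ for $\epsilon\le1$. Differentiating (2.2) in the direction $I$ gives
$$\dot\Lambda(A-K)+(A-K)^\top\dot\Lambda=-2\Lambda,$$
so $|\dot K|\gtrsim1$. The second derivatives of $K$ are bounded, and therefore $\omega(\phi,\epsilon)\ge\omega(K,\epsilon)\gtrsim\epsilon^2$. By (A3), $(K(A)-A)^{-1}$ is bounded and Lipschitz. Hence $\omega(\eta,\epsilon)\lesssim\omega(\phi,\epsilon)+\epsilon^2$. ∎

### A.3 Proof of Proposition 3.1

**Step 1: The bound $N\epsilon$.** Restrict a coordinate $g$ of $\eta^i$ to the intersection of $\Theta$ with a line. By Cramer's rule, it is a ratio of polynomials of degree at most $2Nd$, with nonvanishing denominator. It thus has at most $4Nd$ monotone pieces, and total variation $\mathrm{TV}(g)\le8LNd$. Along the line,
$$\int|g(x+\epsilon)-g(x)|^2dx\le2L\epsilon\,\mathrm{TV}(g).$$
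Integrating over parallel lines gives $\omega(\eta^i,\epsilon)\lesssim N\epsilon$.

For the other bounds, let $s\le s'$ be the two smallest singular values of $A$, with the convention $s'=1$ if $d=1$. Put $\rho=(1-\kappa)^+$ and $h=(\rho+s^2)^{1/2}$. In Steps 2–4 we prove
$$|\nabla\eta^i(A)|\lesssim\frac1{hs'}\qquad\text{whenever }hs'>0\text{ and }s^2\ge4L^2(\kappa-1). \tag{A.8}$$
Write $q_j=\lambda_{\min}(Q_{jj})$. Sums over pairs of players exclude the diagonal.

**Step 2: The adjoint equation.** Fix a unit vector $v\in\mathbb R^d$. Let $\psi$ solve $(\mathcal M^\top\psi)^j=v\mathbf 1_{j=i}$, and write $\psi^j=m_j\theta_j$ with $m_j\ge0$ and $|\theta_j|=1$. Define
$$g_j=\theta_j^\top(D_j-q_jI)\theta_j\ge\frac{|A\theta_j|^2}{2L},\qquad g_{jk}=\|Q_{jk}\|+\theta_j^\top Q_{jk}\theta_k\ge0 .$$
The inner product of the $j$th adjoint equation with $\theta_j$ reads
$$\Delta_j:=\sum_km_k\|Q_{kj}\|-q_jm_j=m_jg_j+\sum_km_kg_{kj}-\theta_j^\top v\,\mathbf 1_{j=i}.$$
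By (A4), $\sum_j\Delta_j\le(\kappa-1)\sum_jq_jm_j$. So
$$\sum_jm_jg_j+\sum_{j,k}m_jg_{jk}+(1-\kappa)\sum_jq_jm_j\le1 .$$
If $\kappa>1$, the hypothesis on $s$ gives $(\kappa-1)q_j\le g_j/2$. In all cases we obtain
$$\sum_jm_jg_j+\sum_{j,k}m_jg_{jk}\le2,\qquad \sum_jm_j\lesssim h^{-2},\qquad \sum_j|\Delta_j|\le3. \tag{A.9}$$
In particular, $\sum_jm_j|A\theta_j|\lesssim1/h$ by the Cauchy–Schwarz inequality.

**Step 3: Approximate null vectors.** Suppose that $\mathcal Mu=f$, with $\max_j|u^j|\lesssim1$ and $\max_j|f^j|\lesssim h$. We claim that
$$\sum_jm_j|Au^j|\lesssim\frac1{hs'}. \tag{A.10}$$
For $d=1$ this follows from Step 2. For $d\ge2$, write $u^j=x_j\theta_j+y_j\nu_j$, where $y_j\ge0$ and $\nu_j$ is a unit vector orthogonal to $\theta_j$.

Since $D_j-q_jI\succeq0$, we have $|\nu_j^\top D_j\theta_j|\lesssim g_j^{1/2}$. Moreover,
$$|\nu_j^\top Q_{jk}\theta_k|^2\le\|Q_{jk}\|^2-(\theta_j^\top Q_{jk}\theta_k)^2\le2\|Q_{jk}\|g_{jk}.$$
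The inner product of $(\mathcal Mu)^j=f^j$ with $\nu_j$ therefore gives
$$\frac{y_j|A\nu_j|^2}{2L}\le\sum_k\|Q_{jk}\|y_k-q_jy_j+C\Big(h+g_j^{1/2}+\big(\textstyle\sum_kg_{jk}\big)^{1/2}\Big).$$
Multiply by $m_j$ and sum. The first two terms on the right give $\sum_k\Delta_ky_k=O(1)$. By (A.9), the others give $O(1/h)$. Since also $\sum_jm_jy_j|A\theta_j|^2\lesssim1$,
$$\sum_jm_jy_j\big(|A\nu_j|^2+|A\theta_j|^2\big)\lesssim1/h .$$
By the Courant–Fischer theorem, the bracket is at least $(s')^2$. It is also at least $|A\nu_j|^2$, and hence at least $s'|A\nu_j|$. Together with Step 2, this proves (A.10).

**Step 4: Proof of (A.8).** Take $B\in\Theta$, $E=B-A$ and $t=\min\{h,1\}\asymp h$. Then $\mathcal M(A+tE)=\mathcal M+t\mathcal M_1+t^2\mathcal M_2$, where $\mathcal M_1$ and $\mathcal M_2$ are block diagonal with blocks
$$\tfrac12(E^\top R^jA+A^\top R^jE)\qquad\text{and}\qquad\tfrac12E^\top R^jE .$$
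The blocks of $u=\eta(A+tE)-\eta(A)$ are bounded by (A2), and $\mathcal Mu=-(t\mathcal M_1+t^2\mathcal M_2)\eta(A+tE)$. So Step 3 applies to $u$.

Let $\dot\eta$ be the derivative of $\eta$ at $A$ in the direction $E$. Since $\mathcal M\dot\eta=-\mathcal M_1\eta(A)$,
$$\mathcal M(t\dot\eta-u)=t\mathcal M_1u+t^2\mathcal M_2\,\eta(A+tE).$$
Pairing with $\psi$ gives
$$|v^\top(t\dot\eta^i-u^i)|\lesssim t\sum_jm_j(|Au^j|+|A\theta_j|)+t^2\sum_jm_j\lesssim1/s'.$$
Hence $|\dot\eta^i|\lesssim1/(hs')$. The differences of two directions of the form $B-A$ fill a fixed ball around the origin, so (A.8) follows.

**Step 5: Integration.** Under Lebesgue measure on $\mathbb R^{d\times d}$, the ordered singular values have density proportional to $\prod_{k<l}|s_k^2-s_l^2|$ (Edelman and Rao, 2005). On bounded sets this is $O((s')^2)$. Hence every function $g\ge0$ satisfies
$$\int_\Theta g(s)\,dA\lesssim\int_\Theta\frac{g(s)}{(s')^2}\,dA\lesssim\int_0^\infty g(x)\,dx. \tag{A.11}$$
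If $\kappa<1$, then (A.8) gives
$$\omega(\eta^i,\epsilon)\le\epsilon^2\int_\Theta|\nabla\eta^i|^2dA\lesssim\epsilon^2\int_0^\infty\frac{dx}{\rho+x^2}\lesssim\frac{\epsilon^2}{\sqrt\rho}.$$

For general $\kappa$, put $s_0=\epsilon+2L\sqrt{(\kappa-1)^+}$. The set $\{s\le s_0+\epsilon\}$ has volume $O(s_0)$. A segment of length at most $\epsilon$ that starts outside this set stays in $\{s\ge s_0\}$, where (A.8) applies. Therefore
$$\omega(\eta^i,\epsilon)\lesssim s_0+\epsilon^2\int_{s_0}^\infty x^{-2}dx\lesssim s_0 .$$
These two bounds and Step 1 prove the proposition. ∎

### A.4 Proof of Proposition 3.2

Let $S$ be the projection of $T^{-1}\int_0^TX_t\,dt$ onto the ball of radius $L$. Put $\bar S_A=\mathbb E_AS$ and $v_A=\mathbb E_A|S-\bar S_A|^2$.

The time average of $Y$ has mean squared distance $O(1/T)$ from $\eta(A)$. Projection increases neither the variance nor the distance to $\eta(A)$. With Lemma A.2(b), this gives
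$$v_A\lesssim\frac{1+G_A}T,\qquad |\bar S_A-\eta(A)|^2\lesssim\frac{1+J_A}T. \tag{A.12}$$

Let $H(A,B)^2=\int\big(\sqrt{d\mathbb P_A^T}-\sqrt{d\mathbb P_B^T}\big)^2$, which is at most the divergence in (A.4). Apply the Cauchy–Schwarz inequality to $\int(S-\bar S_A)(d\mathbb P_A^T-d\mathbb P_B^T)$ to get
$$|\bar S_A-\bar S_B|\le H\big(2v_A+2v_B+2|\bar S_A-\bar S_B|^2\big)^{1/2}.$$
As $S$ is bounded, this first gives $|\bar S_A-\bar S_B|\lesssim H$. Substituting back,
$$|\bar S_A-\bar S_B|\lesssim H(v_A+v_B)^{1/2}+H^2. \tag{A.13}$$

Fix $|E|\le\epsilon$ and $A\in\Theta\cap(\Theta-E)$. Put $k=\lceil T\rceil$, $A_l=A+lE/k$, and
$$J_*=\frac1k\sum_{l=0}^kJ_{A_l},\qquad G_*=\frac1k\sum_{l=0}^kG_{A_l}.$$
If $J_*\le T$, then (A.4) and (A.12) give
$$\sum_lH(A_l,A_{l+1})^2\lesssim\epsilon^2,\qquad\sum_lv_{A_l}\lesssim1+G_* .$$
Summing (A.13) along the chain then yields $|\bar S_{A+E}-\bar S_A|^2\lesssim\epsilon^2(1+G_*)$. If $J_*>T$, we use $|\eta|\le L$ instead. In both cases,
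$$|\eta(A+E)-\eta(A)|^2\lesssim\epsilon^2(1+G_*)+\frac{1+J_A+J_{A+E}+J_*}T .$$
Integrate over $A$. Each $A_l$ is a translate of $A$ that stays in $\Theta$, so the claim follows. ∎

### A.5 Proof of Proposition 3.3

Given $A$, use the targets $\xi_t=0$ on $[0,1)$ and $\xi_t=\xi_k(A)$ on $[2^k,2^{k+1})$. Then $\nu\lesssim\log T$. On $[2^k,2^{k+1})$, player $j$'s control satisfies
$$|\alpha^j_t-\bar a^j(X^j_t;A,\xi_t^j)|\lesssim|\tilde A_{2^k}-A|(1+|X_t^j|)+|\langle\xi^j_k\rangle_{2^k}-\xi^j_k(A)|.$$
By (A.1) and Lemma A.3,
$$\int_\Theta J_A^j\,dA\lesssim\log T+\sum_{2^k\le T}2^k\omega(\xi_k^j,2^{-k/2}).$$
Now integrate Lemma A.2(a) over $\Theta$. ∎

### A.6 Proof of Proposition 4.1

**Proof of (1).** In (4.1) we have $Q_{ii}=I$, $Q_{ij}=-\Gamma_{ij}I$, $R^i=2rI$ and $b^i=\beta_ie$. So (A1) holds.

The gain $K=K(B)$ is positive definite and solves $K^2-KB-B^\top K=r^{-1}I$. Testing this on a unit eigenvector shows that every eigenvalue of $K$ is at least $r^{-1/2}-\|B\|$. Hence $x^\top(A-K(B))x\le-|x|^2$, which gives (A3).

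In both examples $\Gamma$ is normal. Its eigenvalues are $\pm(1-\delta)$ in the first, and $\pm(1+2\tau)+\tau\cos(\pi k/n)\pm\mathrm i\delta$ in the second. They have modulus at most $2$ and distance at least $\delta$ from $[1,\infty)$. Thus $\mathcal M(A)$ is invertible, and
$$\eta^i(A)=g_i(rA^\top A)e,\qquad\text{where } g(z)=((1+z)I-\Gamma)^{-1}\beta .$$
For (A2), it suffices to show that $|g_i(z)|\le3$ for $z\ge0$. This is clear in the first example.

In the second, $g(z)=(\zeta,\zeta)$, where
$$(z-2\tau-\mathrm i\delta-\tau P)\zeta=\tfrac{n\delta}2\mathbf e_{n-1}. \tag{A.14}$$
Choose $\theta\in\mathbb C$ with $\cos\theta=(z-2\tau-\mathrm i\delta)/\tau$, and put $\gamma=n\delta/\tau=nw/a\le1$. Then $\zeta_j=\gamma\sin(j\theta)/\sin(n\theta)$.

Let $y=|\operatorname{Im}\theta|$. We have $\sinh y\ge\delta/\tau$ and $\delta/\tau\le1/2$, so $y\ge\delta/(2\tau)$. Therefore
$$|\zeta_j|\le\gamma\coth(ny)\le\gamma+\frac\gamma{ny}\le3 .$$

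**Proof of (2).** Put $\chi_k(A)=\delta(rA^\top A-p_kI)^{-1}e$, with the following poles.

- In the first example, $p_1=-\delta$ and $a_1=w$. Then $\eta^i=\chi_1$.
- In the second, $p_k=ra_k^2+\mathrm i\delta$ and $a_k=a\sqrt{2+\cos(\pi k/n)}$, for $1\le k<n$.

In the second example, expand (A.14) in the orthonormal eigenvectors $\big(\sqrt{2/n}\sin(\pi jk/n)\big)_j$ of $P$. Parseval's identity gives
$$\sum_i|\eta^i(B)-\eta^i(A)|^2=n\sum_{k=1}^{n-1}\sin^2(\pi k/n)\,|\chi_k(B)-\chi_k(A)|^2 .$$
Since $\sum_k\sin^2(\pi k/n)=n/2$, it suffices to find one matrix $E_0$ with $|E_0|=1$ such that, for all $k$ and all $\epsilon\le w$,
$$\int_{\Theta\cap(\Theta-\epsilon E_0)}|\chi_k(A+\epsilon E_0)-\chi_k(A)|^2dA\gtrsim\epsilon^2/w. \tag{A.15}$$

Take $E_0=e'e^\top$, where $e'$ is a unit vector in $\ker A_0^\top$. Near $A_0$, the least eigenvalue of $A^\top A$ is simple and has a smooth unit eigenvector $v(A)$ with $v(A_0)=e$. This eigenvalue equals $\tilde s(A)^2$, where the smooth function $\tilde s$ is $\pm\det A$ divided by the product of the other singular values. Choose the sign so that $\tilde s(A_0+xE_0)=x$ for small $x$.

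On a small ball around $A_0$ contained in $\Theta$, we have $v^\top e\ge1/2$ and $1/2\le\partial_{E_0}\tilde s\le2$. Let $\Omega_k$ be the part of the concentric ball of half the radius where $\tilde s\in[a_k,a_k+w]$. If $a_*$ is small, integration along lines parallel to $E_0$ shows that $\Omega_k$ has volume $\gtrsim w$.

Put $f_k(x)=\delta/(rx^2-p_k)$. For $x,y\in[a_k,a_k+3w]$, we have $|rx^2-p_k|\le21\delta$ and $r(x+y)\ge2\delta/w$. Hence
$$|f_k(x)-f_k(y)|\ge\frac{2|x-y|}{441\,w}.$$
Also $f_k(\tilde s(A))=v(A)^\top\chi_k(A)/v(A)^\top e$ and $|\chi_k|\le1$. For $A\in\Omega_k$ and $B=A+\epsilon E_0$, it follows that
$$\frac\epsilon{441\,w}\le|f_k(\tilde s(B))-f_k(\tilde s(A))|\le2|\chi_k(B)-\chi_k(A)|+C\epsilon .$$
If $a_*$ is small, the last term is absorbed on the left. Squaring and integrating over $\Omega_k$ gives (A.15).

**Proof of (3).** Fix $A$. The form $(\cdot,\cdot)_A$ is the same for all players, and we extend it sesquilinearly to complex paths. Summing (A.5) over the players gives, for all complex test paths $y^i$,
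$$\Big|\sum_i\big((z^i,y^i)_A-((\Gamma z)^i,y^i)_{L^2}\big)\Big|\lesssim\Big(\sum_i(1+G_A^i)\Big)^{1/2}\Big(\sum_i[y^i]^2\Big)^{1/2}.$$

Diagonalize $\Gamma$ by a unitary matrix. Let $\gamma_k$ be its eigenvalues, and $\hat z_k$ the corresponding components of $z$. Take $y$ with components $\hat z_k$ multiplied by suitable unit scalars. The left side becomes
$$\sum_k\big|[\hat z_k]^2-\gamma_k\|\hat z_k\|_{L^2}^2\big| .$$
Since $Q_{ii}=I$, we have $[\hat z_k]^2=x_k\|\hat z_k\|_{L^2}^2$ with $x_k\ge1$. Considering $x_k\le4$ and $x_k>4$ separately shows that $|1-\gamma_k/x_k|\ge\delta/4$. Therefore
$$\sum_i[z^i]^2\lesssim\delta^{-2}\sum_i(1+G^i_A).$$
By (A.1) and Lemma A.2(b), $J_A^i\lesssim[z^i]^2+1+G_A^i$. Sum over $i$, integrate over $\Theta$, and recall that $\delta=raw$. ∎

### A.7 Proof of Theorem 3.2

By Theorem 3.1, we must estimate the supremum of
$$\Psi^i=\log T+\int_1^T\omega(\eta^i,t^{-1/2})\,dt .$$
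The upper bound follows from Proposition 3.1, the inequality $\log T\le2\Phi$, and
$$\int_0^T\frac{dt}{\sqrt t\,(1+\sqrt{\rho t})}=\frac2{\sqrt\rho}\log(1+\sqrt{\rho T}).$$

**Lower bound for $\kappa\le1$.** Put $\rho=1-\kappa$ and $w=\max\{\sqrt{\rho/r},\,2T^{-1/2}\}$. If $w>a_*$, then $\Phi\lesssim\log T$, and the uncoupled game $\Gamma=0$, $\beta=0$ suffices. Otherwise the example of Section 4.1, extended to $N$ players, lies in $\mathcal C(N,\kappa)$. Proposition 4.1(2) gives
$$\max_i\Psi^i\gtrsim\int_{w^{-2}}^T\frac{dt}{wt}=\frac{\log(w^2T)}w\gtrsim\Phi .$$

**Lower bound for $\kappa>1$.** The previous case already gives $\sqrt T$. Put $w=2T^{-1/2}$ and
$$a=\min\{a_*,\tfrac12\sqrt{\kappa-1}\},\qquad n=\min\{\lfloor N/4\rfloor+1,\lfloor a/w\rfloor\}. \tag{A.16}$$
Note that $a\asymp\sqrt{\kappa-1}$. If $a/w<2$, then $\Phi\lesssim\sqrt T$ and we are done. Otherwise $n\ge2$, and the example of Section 4.2, extended to $N$ players, lies in $\mathcal C(N,\kappa)$. Proposition 4.1(2) gives
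$$\max_i\Psi^i\gtrsim\frac nw\gtrsim\sqrt T\min\{N,\sqrt{(\kappa-1)T}\}.$$
Together with the bound $\sqrt T$, this is $\gtrsim\Phi$. ∎

### A.8 Proof of Theorem 3.3

**Step 1: Upper bound for TS, and the case $\kappa<1$.** Lemma A.2(a) with the constant targets gives $G^i\lesssim1+\max_jJ^j$. For TS this is $O(\Phi)$ by Theorem 3.2. For fixed $\kappa<1$ we have $\Phi\asymp\log T$.

In the uncoupled game, deviating to $\alpha^{i,*}$ shows that $G^i\ge\mathcal R^i-C$ for every profile. By Theorem 3.1, this is $\gtrsim\log T$. This settles the case $\kappa<1$.

**Step 2: RCE for $\kappa=1$.** Let $\mu>0$ and $(\mathcal M+\mu I)u=f$. Take the inner product of the equation with the largest block of $u$. By (A4),
$$\max_j|u^j|\le\frac{\max_j|f^j|}{\mu+s^2/(2L)}, \tag{A.17}$$
where $s$ is the least singular value of $A$. Since $\eta_\mu=\eta-\mu(\mathcal M+\mu I)^{-1}\eta$, we get $|\eta^j_\mu|\le2L$ and $|\xi_k^j|\le6L$.

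For $\mu\le2$, the map $\eta_\mu$ solves the system with $Q_{jj}$ replaced by $Q_{jj}+\mu I$ and with the same $b$. That system satisfies (A1), (A2) and (A4) with constant $3L$ and coupling $1-\mu/(3L)$. Proposition 3.1 therefore gives
$$\omega(\xi_k^j,\epsilon)\lesssim\epsilon^2\mu^{-1/2}.$$

The residual is
$$\mathcal M\xi_k-b=-2\mu(\eta_\mu-\eta_{2\mu})=-2\mu^2(\mathcal M+\mu I)^{-1}\eta_{2\mu}.$$
By (A.17) and (A.11), the square of each block has integral over $\Theta$ at most
$$C\mu^4\int_0^\infty(\mu+x^2)^{-2}dx\lesssim\mu^{5/2}.$$
With $\mu=2^{-k/3}$, the $k$th term in Proposition 3.3 is $O(\mu^{-1/2}+2^k\mu^{5/2})=O(2^{k/6})$. Hence $G^i\lesssim T^{1/6}$.

**Step 3: RCE for $\kappa>1$.** Write (3.3) as $\xi_k(A)=\int_\Theta\pi(A,B)\eta(B)\,dB$. The probability kernel $\pi$ vanishes for $|A-B|\ge h$, and satisfies $\pi+h|\nabla_A\pi|\lesssim h^{-d^2}$. Put
$$o_j(A)=h^{-d^2}\int_{B\in\Theta,\ |B-A|\le h}|\eta^j(B)-\eta^j(A)|\,dB .$$
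By Jensen's inequality, Proposition 3.1 and (A2),
$$\int_\Theta o_j^2\,dA\lesssim\omega(\eta^j,h)\lesssim\min\{1,Nh\}.$$
Since $\int_\Theta\nabla_A\pi\,dB=0$, we have $|\nabla\xi^j_k|\lesssim o_j/h$. Hence
$$\omega(\xi_k^j,\epsilon)\lesssim\epsilon^2h^{-2}\min\{1,Nh\}.$$

The residual is
$$(\mathcal M(A)\xi_k(A)-b)^i=\int_\Theta\pi(A,B)\big(D_i(A)-D_i(B)\big)\eta^i(B)\,dB,$$
which is always $O(h)$. The points within distance $h$ of $\partial\Theta$ have volume $O(h)$. At every other point $\pi(A,\cdot)$ is symmetric about $A$, so the residual is $O(h^2+h\,o_i(A))$. Its square therefore has integral $O(h^2\min\{1,Nh\})$.

With $h=2^{-k/4}$, the $k$th term in Proposition 3.3 is $O(\min\{2^{k/2},N2^{k/4}\})$. Hence $G^i\lesssim\min\{T^{1/2},NT^{1/4}\}$.

**Step 4: Lower bounds for all profiles.** Given a small $w$, use the example of Section 4.1 if $\kappa=1$. If $\kappa>1$, use the example of Section 4.2 with the parameters (A.16). In that case $a\asymp1$ and $n\asymp\min\{N,1/w\}$.

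Average Proposition 3.2, with $\epsilon=w$, over the players of the example. By Proposition 4.1(2),
$$nw\lesssim w^2(1+\bar G)+\frac{1+\bar J}T. \tag{A.18}$$
Take $w=T^{-1/6}$ if $\kappa=1$, and $w=T^{-1/4}$ if $\kappa>1$. In both cases $(aw)^{-2}/T\lesssim w^2$. Proposition 4.1(3) and (A.18) then give
$$1+\bar G\gtrsim n/w .$$
The right side has order $T^{1/6}$ in the first case and $\min\{NT^{1/4},T^{1/2}\}$ in the second.

**Step 5: Lower bounds for TS.** Use the same examples with $w=C_1T^{-1/2}$. Each has at most $4n$ players, so the upper bound of Theorem 3.2 gives $\bar J\lesssim n\sqrt T$ for TS. The constants here and in (A.18) do not depend on $C_1$.

The last term in (A.18) is therefore $O(nw/C_1)$, and it is absorbed on the left when $C_1$ is a large enough constant. Hence $1+\bar G\gtrsim n/w$. This has order $\sqrt T$ for $\kappa=1$ and $\min\{N\sqrt T,T\}$ for $\kappa>1$, which is the order of $\Phi$ in both cases. ∎
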